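# What the Hessian Overlap Measures: A Symmetry Law and the Overlap Curve of Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The top eigenspaces of the layer-wise Hessians of independently trained networks overlap strongly, with a peak when their dimension equals the width $m$ of the layer. The existing explanation assumes that the Hessian is a Kronecker product. We analyze the overlap without this assumption. For any data and any training rule that treats neurons symmetrically, the overlap equals, up to $O(\text{width}^{-1/2})$, an inner product of four statistics computed from each network separately. For random or lazily trained ReLU networks of any fixed depth, we identify the top $m+(c-1)n$ dimensional eigenspace of a layer with $n$ inputs, where $c$ is the number of classes, and characterize the overlap on this range. The curve lies below an explicit tent with apex at $m$, and approaches it as the depth or the ratio $n/m$ grows. Already for two layers, it differs from the Kronecker prediction.

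## 1 Introduction

The curvature of a neural network loss is concentrated in few directions (Sagun et al., 2017; Papyan, 2020). Wu et al. (2020) found that these directions are partly shared by networks trained from independent initializations. For a layer with $m$ outputs, the overlap of the two top-$k$ eigenspaces typically grows linearly in $k$, peaks near $k=m$, and then decays.

They derived this shape by assuming that the Hessian is a Kronecker product whose factors have suitably separated eigenvalues. Their proof of the Kronecker structure covers the top $c-1$ eigenvectors of a random two-layer network, whereas the peak involves $m$ eigenvectors. This leaves a basic question:

> *What does the overlap between the Hessians of two independent networks measure, and what is its curve for the true Hessian?*

A large overlap might suggest that two networks have learned the same features. We show that, between hidden layers, it records only how each eigenspace is aligned with the all-ones vectors. We then compute the overlap in wide deep networks.

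### 1.1 Outline

**A Law for Trained Networks:** Section 3 gives a non-asymptotic formula for the overlap that assumes nothing about the data or the Hessian. For a dense layer between hidden layers, it implies that the overlap can be close to 1 only near a few dimensions determined by the layer's shape.

**The Overlap Curve of Deep Networks:** Section 4 treats ReLU networks of proportional widths. A layer-wise Hessian has about $m+(c-1)n$ eigenvalues of order at least one, and we identify their eigenspace. At $k=tm$ the overlap is asymptotically at most $\kappa_p\min(t,1/t)$. The height $\kappa_p$ depends only on the layer index $p$: it takes the values $1,\ 0.416,\ 0.277,\dots$ and tends to $1/\pi^2$. The bound is approached when $n/m$ is large or when many layers follow layer $p$.

**Comparison with the Kronecker Prediction:** Section 5 reduces the curve of a binary two-layer network to one scalar equation. It also shows that the exactly linear growth predicted by the Kronecker product fails at every fixed ratio $n/m>1$.

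### 1.2 Related Works

**Eigenspace overlap:** The closest result is in Appendix G.3 of Wu et al. (2020). Under the two assumptions above, they obtain the factor $k/m$ from the arbitrary ordering of neurons, and the height of the peak from the angle between the two mean inputs. We use both ideas.

**Symmetry and curvature:** Permutation representations have been used to explain the spectrum of a single Hessian (Arjevani and Field, 2020; Arjevani, 2026) and to approximate curvature by orbit averages (Artemev et al., 2026). The mean in Theorem 3.1 is an orbit average of this kind, applied to eigenprojectors.

**Spectra of random networks:** Pennington and Worah (2018), Karakida et al. (2021) and Takeishi et al. (2021) study the bulk, the outliers and the leading clusters of Fisher matrices. They do not compare independent networks. The idea of replacing a deep random network by a noisy linear one comes from work on Gaussian equivalence of forward features (Fan and Wang, 2020; Cui et al., 2023; Schröder et al., 2023; Bosch et al., 2023). Fisher et al. (2025) consider gradients of shallow random features. We need, and prove, a joint version for forward and backward signals with uncentered activations. The proof builds on Yang (2020).

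## 2 Preliminaries and Notations

**Basic Notations:** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. The expectation $\mathbb E$ is over inputs and auxiliary noise, at fixed weights. The expectation $\mathbf E$ is over the remaining randomness. The standard normal density and distribution function are $\varphi$ and $\Phi$.

**Hessians:** Consider a dense layer with input $x\in\mathbb R^n$ and $m$ outputs, in a classifier with $c\ge2$ classes. Let $G\in\mathbb R^{c\times m}$ be the Jacobian of the logits with respect to the layer's output. Let $A$ be the Hessian of the cross-entropy with respect to the logits. Then $0\preceq A\preceq I$, and the kernel of $A$ is spanned by $\mathbf 1$. As in Wu et al. (2020), the layer-wise Hessian and its Kronecker approximation are
$$H=\mathbb E[G^\top AG\otimes xx^\top],\qquad H^{\otimes}=\mathbb E[G^\top AG]\otimes\mathbb E[xx^\top].$$
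We view them as operators on $m\times n$ matrices, so that $\langle\Delta,H\Delta\rangle=\mathbb E\|A^{1/2}G\Delta x\|^2$.

**Definition 2.1 (Overlap).** Let $P_k$ be the projector onto the top $k$ eigenvectors of $H$, with ties broken uniformly at random. Let $P_k'$ be the same projector for a second network. Their overlap is $\mathrm{Ov}_k=\operatorname{tr}(P_kP_k')/k$.

## 3 Symmetry Law and Implications on the Overlap of Trained Networks

Write the weight space of a layer as $\mathbb R^m\otimes\mathbb R^n\otimes\mathbb R^q$. The first two factors index neurons that can be relabelled, and the third indexes everything else.

- A dense layer between hidden layers has $q=1$.
- For a convolutional layer, $q$ is the number of kernel positions.
- For the first or last layer, the input coordinates or the classes go into the third factor.

Call a random network *exchangeable* if the law of $P_k$ is invariant under conjugation by $S\otimes S'\otimes I$ for all permutation matrices $S,S'$. On any dataset, this holds when each layer is initialized with i.i.d. entries and the network is trained by SGD or Adam, with or without momentum and weight decay.

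On each of the first two factors, let $\Pi_0$ project onto $\mathbf 1$ and let $\Pi_1=I-\Pi_0$. For $a,b\in\{0,1\}$ put
$$\Pi_{ab}=\Pi_a\otimes\Pi_b\otimes I,\qquad d_{ab}=(m-1)^a(n-1)^b .$$
Let $Q_{ab}\in\mathbb R^{q\times q}$ be the partial trace of $\Pi_{ab}P_k\Pi_{ab}$ over the first two factors.

**Theorem 3.1.** Take two independent networks with a layer of the same shape, at least one of them exchangeable. For every $k$,
$$\mathrm{Ov}_k=\frac1k\sum_{a,b}\frac{\operatorname{tr}(Q_{ab}Q'_{ab})}{d_{ab}}+\mathrm{err},\qquad \mathbf E[\mathrm{err}]=0,\quad \mathbf E[\mathrm{err}^2]\le\frac4{m-1}+\frac4{n-1}.$$
Terms with a zero denominator are omitted.

The error bound has the optimal order: for $n=q=k=1$ and a uniformly random coordinate projector, the overlap is Bernoulli with mean $1/m$.

When $q=1$, each network enters only through four numbers. The two networks may have been trained on unrelated tasks. Up to the error term, a network overlaps a randomly relabelled copy of itself exactly as much as it overlaps any other exchangeable network with the same four numbers.

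**Corollary 3.2.** Let $q=1$ and $m,n\ge2$, and take two i.i.d. exchangeable networks.

1. For every $k$,
$$\mathbf E\,\mathrm{Ov}_k\le\min\Big\{\frac k{m-1},\frac{m-1}k\Big\}+\frac1k+\frac k{n-1}.$$
2. If $\mathbf E\,\mathrm{Ov}_k\ge1-\epsilon$, then $\mathbf E\|P_k-\Pi_*\|_F^2\le2\epsilon k$, where $\Pi_*$ is a sum of some of the $\Pi_{ab}$. In particular, $k$ is within $2\epsilon k$ of a subset sum of $1,\ m-1,\ n-1,\ (m-1)(n-1)$.

For $1\ll k\ll n$, the tent with apex at $m$ is therefore an upper envelope for every symmetric training rule. The proofs are in Appendix A.

## 4 Overlap for Infinite Width Deep ReLU Networks

**Problem Setting and Notations.** Fix $c$, the number $L$ of hidden layers, and positive integers $\alpha_0,\dots,\alpha_L$. The widths are $n_j=\alpha_jN$ with $N\to\infty$. Let $\sigma(z)=\sqrt2\max(z,0)$ and
$$z^0=g\sim\mathcal N(0,I_{n_0}),\qquad x^j=\sigma(z^j),\qquad z^{j+1}=W^{j+1}x^j .$$
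The input $x^0$ is a rectified Gaussian, as in Wu et al. (2020), and $z^{L+1}\in\mathbb R^c$ holds the logits. The weights are independent, and those in $W^j$ have law $\mathcal N(0,1/n_{j-1})$. The backward signals are the $n_j\times c$ matrices
$$y^L=\sqrt{n_L}\,(W^{L+1})^\top,\qquad \delta^j=\operatorname{diag}(\sigma'(z^j))\,y^j,\qquad y^{j-1}=\sqrt{n_{j-1}/n_j}\,(W^j)^\top\delta^j .$$
For two independent inputs, $z^j$ and $y^j$ have limiting correlations $\rho_j$ and $\beta_j$. With $\theta_j=\arccos\rho_j$, these follow the arc-cosine recursions (Cho and Saul, 2009):
$$\rho_0=0,\quad \rho_{j+1}=\frac{\sin\theta_j+(\pi-\theta_j)\rho_j}{\pi},\qquad \beta_L=1,\quad\beta_{j-1}=\beta_j\Big(1-\frac{\theta_j}\pi\Big).$$

Fix a layer $1\le p\le L$, so that $m=n_p$, $n=n_{p-1}$, $x=x^{p-1}$ and $G=(\delta^p)^\top/\sqrt m$. Put
$$\gamma=n/m,\qquad t_*=1+(c-1)\gamma,\qquad\kappa_p=(\pi\rho_p)^{-2}.$$

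We allow lazy training (Chizat et al., 2019) in the following sense. The weights may be changed by any procedure that commutes with relabelling the neurons of layer $p$ and moves each $W^j$ by $o_P(1)$ in spectral norm. The matrices $H$ and $A$ are evaluated at the final weights, and all other signals at the initial weights.

We assume that $\bar A=\mathbb EA$ converges in law to a random matrix $\mathsf A$ of rank $c-1$. Without training this is automatic (Lemma B.2). By Skorokhod's theorem we may couple the different sizes so that $\bar A\to\mathsf A$ almost surely.

Let $\mu=\mathbb Ex$, $\hat\mu=\mu/\|\mu\|$ and $\bar G=\mathbb EG$. Let $\mathcal V$ be the space of $c\times n$ matrices whose columns are orthogonal to $\mathbf 1$. Define
$$\mathcal S=\{b\hat\mu^\top+\bar G^\top V:\ b\in\mathbb R^m,\ V\in\mathcal V\},\qquad \Pi_\mu=I_m\otimes\hat\mu\hat\mu^\top,\qquad\omega_N(t)=\frac1m\operatorname{tr}(P_{\lfloor tm\rfloor}\Pi_\mu).$$
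With probability tending to one, $\dim\mathcal S=m+(c-1)(n-1)$. Let $\Pi_{\mathcal S}$ be the projector onto $\mathcal S$.

**Theorem 4.1.** Take two independent networks as above. Fix $0<t\le t_*$ and let $k=\lfloor tm\rfloor$.

1. We have $\operatorname{tr}(P_k(I-\Pi_{\mathcal S}))=o_P(m)$. In particular, the overlap of $\mathcal S$ with the top eigenspace of the same dimension tends to 1.
2. We have $\mathrm{Ov}_k=\kappa_p\,\omega_N(t)\,\omega_N'(t)/t+o_P(1)$. At $t=t_*$ the overlap tends to $\kappa_p/t_*$.
3. There is a function $\varepsilon$ with $\varepsilon(0^+)=0$, depending only on $p$ and the ratios of $n_0,\dots,n_{p-1}$, such that
$$-o_P(1)\le\min\Big(t,\frac1t\Big)-\frac{\mathrm{Ov}_k}{\kappa_p}\le2\min\Big\{\varepsilon\Big(\frac{\beta_{p-1}}\gamma\Big),\ (c-1)\gamma\Big\}+o_P(1).$$
Moreover, $\beta_{p-1}\to0$ as $L\to\infty$ with $p$ fixed.

Thus depth alone produces the peak, even when all widths are equal and no training takes place.

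**Remark.** For $L=1$, Wu et al. (2020) describe the top eigenvectors using $W^2$ in place of $\bar G$. With uncentered inputs, the firing probability varies from neuron to neuron, and the two are not interchangeable. Lemma B.2 gives $W^2\bar G^\top\to I/\sqrt2$ and $\bar G\bar G^\top\to\beta_0I$, so their row spaces have limiting overlap $1/(2\beta_0)\approx0.83$.

To describe the curve itself, we replace each neuron by its average linear response plus independent noise.

**Definition 4.2 (Linearized network).** Let $F(z,y)=(\sigma(z),\sigma'(z)y)$. For each neuron $a$ of hidden layer $j$, draw independently of everything else
$$\bar u_a=(\bar z_a,\bar y_a)\sim\mathcal N\big(0,\operatorname{diag}(\rho_j,\beta_jI_c)\big),\qquad\xi_a\sim\mathcal N\big(0,\operatorname{diag}(1-\rho_j,(1-\beta_j)I_c)\big).$$
The $\bar u_a$ are frozen like the weights, and the $\xi_a$ are noise. Put
$$\bar F_j(u)=\mathbb EF(u+\xi_a),\qquad\Lambda_j=\nabla\bar F_j,\qquad\psi_j(u,\xi)=F(u+\xi)-\bar F_j(u)-\Lambda_j(u)\xi .$$
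Start from $\hat x^0=x^0-\mathbb Ex^0$ and $\hat y^L=0$. Compute $\hat z^j$ from $\hat x^{j-1}$, and $\hat y^{j-1}$ from $\hat\delta^j$, by the same linear maps as in the network. At each neuron set
$$(\hat x_a,\hat\delta_a)=\Lambda_j(\bar u_a)(\hat z_a,\hat y_a)+\psi_j(\bar u_a,\xi_a).$$
For a fixed $B\succeq0$ with $B\mathbf 1=0$, let $\hat K(B)$ be the matrix on $\mathbb R^m\oplus\mathcal V$ of the quadratic form
$$(b,V)\mapsto\mathbb E\Big\|B^{1/2}\Big(\sqrt{\gamma\rho_p}\,(\hat\delta^p)^\top b+\sqrt{\beta_{p-1}}\,V\hat x^{p-1}\Big)\Big\|^2.\tag{1}$$
Let $J$ be the projector onto the summand $\mathbb R^m$.

**Theorem 4.3.** For each $B$ there are deterministic measures $\nu$ and $\nu_1$, of masses $t_*$ and $1$, such that for bounded continuous $f$,
$$\frac1m\operatorname{tr}f(\hat K(B))\to\int f\,d\nu,\qquad\frac1m\operatorname{tr}\big(Jf(\hat K(B))\big)\to\int f\,d\nu_1\quad\text{in probability.}$$
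Take the measures belonging to $B=\mathsf A$. For $0<t<t_*$, choose $\lambda_t$ with $\nu(\lambda_t,\infty)\le t\le\nu[\lambda_t,\infty)$. Then $\lambda_t>0$ and
$$\nu_1(\lambda_t,\infty)-o_P(1)\le\omega_N(t)\le\nu_1[\lambda_t,\infty)+o_P(1).$$
Hence $\omega_N(t)\to\omega(t):=\nu_1(\lambda_t,\infty)$ whenever $\lambda_t$ is not an atom of $\nu_1$. If $p=L$, then $\nu_1$ has no atoms.

The limiting overlap is then $\kappa_p\,\omega(t)\omega'(t)/t$. For $c=2$, the matrix $\mathsf A$ is a multiple of a fixed matrix. In that case the curve is deterministic, and it is the same before and after lazy training, on any pair of tasks.

**Proof Sketch for Theorems 4.1 and 4.3.** The complete proofs are in Appendix B.

**(1) Reduction to $O(N)$ dimensions.** Split $G$ and $x$ into means and fluctuations in the product $G\Delta x$. The product of the means has bounded rank. The product of the fluctuations has only $o(N)$ singular values of order one. The two mixed terms give the form (1), with the true signals in place of the linearized ones.

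**(2) Uncorrelated residuals.** Subtract from each neuron its average linear response. Gaussian interpolation expresses the covariance of the remainders through products of weights and diagonal matrices. A non-crossing pairing argument shows that its off-diagonal part is negligible.

**(3) From the spectrum to the overlap.** The jump of $\sigma'$ gives each neuron a noise component that is not passed forward. This bounds the first block of (1) from below, while the second block carries the factor $\beta_{p-1}$. Comparing the blocks bounds $\omega_N$, and Theorem 3.1 converts $\omega_N$ into the overlap.

## 5 The Two-Layer Curve and the Kronecker Prediction

**Theorem 5.1.** Let $L=p=1$, so that $\kappa_p=1$.

1. Let $c=2$. Take independent $h\sim\mathcal N(0,\frac1{\pi-1})$ and $Y\sim\mathcal N(0,1)$, and put
$$U=\frac{2\gamma Y^2}{(\pi-1)\beta_0}\,\varphi(h)^2,\qquad D=\frac{2\gamma Y^2}{(\pi-1)\beta_0}\,\Phi(h)(1-\Phi(h))-U .$$
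For $w>0$, let $s$ be the unique positive solution of
$$\frac1s=1+\frac1w+\frac1\gamma\,\mathbf E\frac U{w+D+sU}.$$
After a rescaling of the eigenvalues, which does not change $\omega$,
$$\int\frac{d\nu_1(\lambda)}{\lambda+w}=\mathbf E\frac1{w+D+sU},\qquad\int\frac{d(\nu-\nu_1)(\lambda)}{\lambda+w}=\gamma\,\frac{w-s}{w^2}.$$
2. Let $c\ge2$ and $\gamma>1$. For every $0<t\le1$, the limiting overlap of the true Hessians is strictly less than $t$. For the matrices $H^\otimes$, it equals $t$ on an interval $(0,t_0)$ with $t_0>0$.

Part 2 is consistent with the decoupling conjecture of Wu et al. (2020). That conjecture compares the error with the largest eigenvalue, which has order $N$. The overlap curve is decided by eigenvalues of order one.

## 6 Limitations and Conclusions

Between hidden layers, the overlap of independent Hessians measures alignment with the all-ones vectors. In wide networks, the peak at $m$ comes from the mean of the layer's input together with the fluctuations of the backward signal.

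Theorem 3.1 holds after arbitrary symmetric training, but it does not predict the statistics $Q_{ab}$. Our computation of the curve requires rectified Gaussian inputs, the population Hessian, lazy training and $k\le m+(c-1)n$. For $p<L$ we have not excluded atoms of $\nu_1$, and at such an atom Theorem 4.3 gives only an interval. Theorem 4.1 is unaffected by this. How feature learning changes the curve remains open.

## References

- Y. Arjevani. Eigenvalues of the Hessian in deep learning: the origin of symmetry and its breaking. arXiv:2610.09919, 2026.
- Y. Arjevani, M. Field. Analytic characterization of the Hessian in shallow ReLU models: a tale of symmetry. NeurIPS, 2020.
- A. Artemev et al. Exploiting weight-space symmetries for approximating curvature. arXiv:2606.00442, 2026.
- D. Bosch, A. Panahi, B. Hassibi. Precise asymptotic analysis of deep random feature models. COLT, 2023.
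- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
- H. Cui, F. Krzakala, L. Zdeborová. Bayes-optimal learning of deep random networks of extensive-width. arXiv:2302.00375, 2023.
- P. Diaconis, M. Shahshahani. Generating a random permutation with random transpositions. Z. Wahrsch. Verw. Gebiete, 1981.
- Z. Fan, Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. NeurIPS, 2020.
- K. Fisher, M. Li, Y. Marzouk, T. Schorlepp. Precise asymptotic analysis of Sobolev training for random feature models. arXiv:2511.03050, 2025.
- C. Houdré, V. Pérez-Abreu, D. Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. J. Fourier Anal. Appl., 1998.
- R. Karakida, S. Akaho, S. Amari. Pathological spectra of the Fisher information metric and its variants in deep neural networks. Neural Computation, 2021.
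- A. Nica, R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge, 2006.
- V. Papyan. Traces of class/cross-class structure pervade deep learning spectra. JMLR, 2020.
- J. Pennington, P. Worah. The spectrum of the Fisher information matrix of a single-hidden-layer neural network. NeurIPS, 2018.
- L. Sagun et al. Empirical analysis of the Hessian of over-parametrized neural networks. arXiv:1706.04454, 2017.
- D. Schröder, H. Cui, D. Dmitriev, B. Loureiro. Deterministic equivalent and error universality of deep random features learning. arXiv:2302.00401, 2023.
- J. Silverstein, Z. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. J. Multivariate Anal., 1995.
- Y. Takeishi, M. Iida, J. Takeuchi. Approximate spectral decomposition of Fisher information matrix for simple ReLU networks. arXiv:2111.15256, 2021.
- Y. Wu, X. Zhu, C. Wu, A. Wang, R. Ge. Dissecting Hessian: understanding common structure of Hessian in neural networks. arXiv:2010.04261, 2020.
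- G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685, 2020.

## A Detailed Derivations

### A.1 Proof of Theorem 3.1

Drop the subscript $k$, and say the second network is exchangeable. Let $U=S\otimes S'\otimes I$ with independent uniform permutation matrices $S,S'$. The pair $(P,UP'U^\top)$ has the law of $(P,P')$, and the conjugation does not change $Q'_{ab}$. So we may fix $P,P'$ and study $f=\operatorname{tr}(PM)/k$, where $M=UP'U^\top$.

*Mean.* For any $X$, the average of $SXS^\top$ commutes with all permutations. It therefore equals $\operatorname{tr}(X\Pi_0)\Pi_0+\operatorname{tr}(X\Pi_1)\Pi_1/(m-1)$. Applying this to both factors gives
$$\mathbf EM=\sum_{a,b}\Pi_a\otimes\Pi_b\otimes Q'_{ab}/d_{ab}.$$
Taking the trace against $P/k$ gives the main term.

*Variance.* A uniformly random transposition $\tau$ generates a walk with spectral gap $2/(m-1)$ (Diaconis and Shahshahani, 1981). Hence, for fixed $S'$,
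$$\operatorname{Var}_Sf\le\frac{m-1}4\,\mathbf E\big(f(\tau S)-f(S)\big)^2.$$
The transposition $(i\,j)$ acts as $I-2E$, where $E$ is the projector $\frac12(e_i-e_j)(e_i-e_j)^\top\otimes I\otimes I$. It changes $M$ by $-2EM(I-E)-2(I-E)ME$. By Cauchy–Schwarz,
$$k^2\big(f(\tau S)-f(S)\big)^2\le16\|EP\|_F^2\|EM\|_F^2=16\operatorname{tr}(EP)\operatorname{tr}(EM).$$
For each $\tau$, the average of $\operatorname{tr}(EM)$ over $S$ is at most $k/(m-1)$. So is the average of $\operatorname{tr}(EP)$ over $\tau$. Thus $\operatorname{Var}_Sf\le4/(m-1)$. The same argument applies to $S'$, and the Efron–Stein inequality adds the two bounds. ∎

### A.2 Proof of Corollary 3.2

Let $\bar Q_{ab}=\mathbf EQ_{ab}$. Then $0\le\bar Q_{ab}\le d_{ab}$, $\sum\bar Q_{ab}=k$, and $k\,\mathbf E\,\mathrm{Ov}_k=\sum\bar Q_{ab}^2/d_{ab}$. The term $00$ is at most 1. The term $10$ is at most $\min(k,m-1)^2/(m-1)$. The other two sum to at most $k^2/(n-1)$. This proves part 1.

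For part 2, let $\Pi_*$ be the sum of those $\Pi_{ab}$ with $\bar Q_{ab}\ge d_{ab}/2$. Then
$$\mathbf E\|P_k-\Pi_*\|_F^2=\sum\min(\bar Q_{ab},d_{ab}-\bar Q_{ab})\le2\sum\bar Q_{ab}\Big(1-\frac{\bar Q_{ab}}{d_{ab}}\Big)\le2\epsilon k .$$
The ranks of two projectors differ by at most their squared Frobenius distance. ∎

## B Main Proof

### B.1 Preliminaries

#### B.1.1 Notations

Limits are in probability. Since $\|W^j\|\to1+\sqrt{n_j/n_{j-1}}$ for $j\le L$ and $\|W^{L+1}\|\to1$, we work on the event that all weight matrices have bounded norm. There the forward signals are $O(1)$-Lipschitz in $g$, and the backward signals have norm $O(\sqrt N)$. The normalized quantities below are then dominated by polynomials in $\|g\|^2/N$, so their convergence survives averaging over inputs.

A bar on a signal denotes its mean over $g$, and a tilde denotes the centered signal. For a hidden neuron let $u_a=(z_a,y_a)$ and $v_a=(x_a,\delta_a)=F(u_a)$. For an input coordinate let $u_a=g_a$ and $v_a=x_a^0$. The vector $v$ collects all the $v_a$.

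The *smoothed network* has the same forward pass, but replaces $\sigma'(z)y$ in $F$ by $\chi_\epsilon(z)\tanh(\epsilon y)/\epsilon$. Here $\tanh$ acts coordinatewise, and $\chi_\epsilon$ is smooth, takes values in $[0,\sqrt2]$ and equals $\sigma'$ outside $[-\epsilon,\epsilon]$. Its signals $v^\epsilon$ are $O_\epsilon(1)$-Lipschitz in $g$.

Let $s_i(X)$ be the $i$-th largest singular value. A sequence of operators is *negligible* if $s_{\lceil\eta N\rceil}=o_P(1)$ for every $\eta>0$. It is *tight* if $s_{\lceil\eta N\rceil}=O_P(1)$ for every $\eta>0$. We write $X\approx X'$ if $X-X'$ is negligible.

**Lemma B.1.**

(a) Both classes are closed under sums and products, and a product of a negligible and a tight operator is negligible. An operator is negligible if it has bounded rank, or if $\sum s_i^r=o_P(N)$ for some $r>0$. It is tight if $\sum s_i^r=O_P(N)$.

(b) Let $X,X'\succeq0$ with $X\approx X'$, and let $f$ be continuous on $[0,\infty]$. Suppose that the dimension is $O(N)$, or that both traces are $O_P(N)$ and $f$ vanishes near 0. Then $\|f(X)-f(X')\|_1=o_P(N)$.

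The same statements hold for the iterated limit $N\to\infty$, then $\epsilon\to0$.

*Proof.* Part (a) follows from Markov's inequality and the bounds $s_{i+j-1}(X+Y)\le s_i(X)+s_j(Y)$ and $s_{i+j-1}(XY)\le s_i(X)s_j(Y)$.

For (b), the resolvent identity gives $(I+X)^{-1}\approx(I+X')^{-1}$. Polynomials in $(1+\lambda)^{-1}$ approximate $f$ uniformly, so $f(X)\approx f(X')$. This difference has bounded norm and rank $O_P(N)$, so its trace norm is $o_P(N)$. ∎

#### B.1.2 Cited Results

A *program* starts from independent $N\times N$ matrices with i.i.d. $\mathcal N(0,\varsigma^2/N)$ entries, where $\varsigma$ may depend on the matrix, and from Gaussian vectors that are i.i.d. across coordinates. It forms new vectors by applying a matrix, its transpose, or a polynomially bounded coordinatewise function.

**Master theorem** (Yang, 2020, Theorem 2.10 and Remark 2.12). Coordinate averages of polynomially bounded functions of program vectors converge almost surely to expectations under a limit law. In this law, $Wh$ is a centered Gaussian plus a correction.

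- The Gaussian parts of $Wh$ and $Wh'$ have covariance $\varsigma^2\mathbf E[hh']$.
- Gaussian parts belonging to different matrices are independent of each other and of the initial vectors. Here $W$ and $W^\top$ count as different.
- The correction vanishes if $h$ is uncorrelated with the Gaussian parts of all earlier vectors $W^\top h'$.

The same rules hold with $W$ and $W^\top$ exchanged.

**Free independence** (Yang, 2020, Theorem 4.2). The pairs $\{W,W^\top\}$, together with the family of diagonal matrices formed from bounded coordinatewise functions of program vectors, are asymptotically free.

**Gaussian interpolation** (Houdré et al., 1998). Let $g_\theta=\theta g+\sqrt{1-\theta^2}g^*$, where $g^*$ is an independent copy of $g$. For Lipschitz $f_1,f_2$,
$$\operatorname{Cov}(f_1(g),f_2(g))=\int_0^1\mathbb E\langle\nabla f_1(g),\nabla f_2(g_\theta)\rangle\,d\theta.\tag{2}$$
This implies the Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.

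### B.2 Detailed Proof

#### B.2.1 Properties of Infinite Width Networks

**Lemma B.2.** Fix finitely many standard Gaussian inputs $g_i$ that are jointly Gaussian and i.i.d. across coordinates. Parts (a) and (b) hold for both the true and the smoothed network.

(a) In each layer, the empirical law of $(\bar u_a,(\tilde u_a(g_i))_i)$ converges in the 2-Wasserstein distance to a centered Gaussian law. In this law, the $z$'s and the $c$ components of the $y$'s are independent families. The mean $\bar u$ is independent of the fluctuations, and fluctuations at independent inputs are independent. For the true network, $(\bar u,\tilde u)$ has the law of $(\bar u_a,\xi_a)$ in Definition 4.2. The variances for the smoothed network tend to the same values as $\epsilon\to0$.

(b) Consider a square product $D_0X_1D_1\cdots X_\ell D_\ell$. Each $X_i$ is some $W^j$ or $(W^j)^\top$ with $j\le L$. Each $D_i$ is diagonal, and its entries are a fixed polynomial in bounded functions of the $u_a(g_i)$ and bounded continuous functions of $\bar u_a$. Its trace divided by $N$ converges to
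$$\sum_{\text{pairings}}\ \prod_{\text{pairs in }W^j}\frac N{n_{j-1}}\ \prod_{\text{faces in layer }j}\frac{n_j}N\,\mathbf E\Big[\prod_{i\in\text{face}}D_i\Big].\tag{3}$$
The sum is over non-crossing pairings that match each weight letter with a transpose of itself. Two diagonal letters lie on the same *face* if the weight letters between them are paired among themselves. The expectation is under the law in (a).

(c) $N^{-1}\mathbb E\|v-v^\epsilon\|^2\to0$ as $N\to\infty$ and then $\epsilon\to0$.

(d) For independent $g,g'$, the matrices $G(g)G(g')^\top$, $G(g)\bar G^\top$ and $\bar G\bar G^\top$ all tend to $\beta_{p-1}I$. Also $\bar G\mathbf 1/\sqrt m\to0$ and $\|\mu\|^2/n\to\rho_p$. For two independent networks, $\langle\hat\mu,\hat\mu'\rangle^2\to\kappa_p$.

(e) Without training, $\bar A$ converges in law to a matrix of rank $c-1$.

*Proof.* Cutting the weights into $N\times N$ blocks turns both passes into a program, with the columns of $y^L$ among the initial vectors. The forward pass uses no transposes, so it has no corrections.

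Suppose that in the limit the $y^j$'s are centered Gaussian and independent of the $z^j$'s, with independent components. This holds for $j=L$. Each component of $\delta^j$ is odd in the corresponding component of $y^j$. Hence it is uncorrelated with the $z^j$'s and with the other components. So $y^{j-1}$ has no correction and has the same properties. The covariance rule gives the recursions for $\rho_j$ and $\beta_j$, and dominated convergence gives continuity as $\epsilon\to0$.

To include $\bar u$, replace it by the average of $u$ over $R$ further independent inputs. The mean squared error per neuron is $O(1/R)$, uniformly in $N$, so we may let $R\to\infty$ after $N\to\infty$. All pairs of independent inputs have the same cross-covariance. This matrix is therefore also the covariance of $\bar u$ with itself and with each $u(g_i)$. This proves (a).

The Gaussian blocks converge to circular elements. Free independence and the formula for mixed moments of free variables (Nica and Speicher, 2006, Theorem 14.4) give (3) when the $D_i$ are functions of program vectors. The factors $n_j/N$ come from summing over the block index of each face. Replacing $\bar u$ by an average over $R$ inputs changes each $D_i$ by $o_R(1)\sqrt N$ in Frobenius norm, and so changes the normalized trace by $o_R(1)$. This proves (b).

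For (c), note that
$$\|\delta^j-\delta^{j,\epsilon}\|_F\le\|\sigma'(z^j)y^j-\chi_\epsilon(z^j)\tanh(\epsilon y^j)/\epsilon\|_F+\sqrt2\,\|y^j-y^{j,\epsilon}\|_F .$$
Apply the master theorem to the first term and induct downward from $j=L$.

Part (d) follows from the master theorem by averaging over inputs. For its last claim, run both networks in one program on independent inputs. This gives $\langle\mu,\mu'\rangle/n\to(\mathbf E\sigma(z))^2=1/\pi$.

For (e), the logits at $R$ independent inputs are Gaussian given the hidden layers. They converge in law to $\sqrt{\rho_{L+1}}\,\zeta_0+\sqrt{1-\rho_{L+1}}\,\zeta_i$, with independent standard Gaussian vectors $\zeta_i$. The average of $A$ over these inputs is within $O(R^{-1/2})$ of $\bar A$ in $L^2$. So $\bar A$ converges in law to the conditional expectation of $A$ given $\zeta_0$, which is positive definite on $\mathbf 1^\perp$. ∎

#### B.2.2 Residuals of Different Neurons Are Uncorrelated

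In this subsection the network is smoothed and $\epsilon$ is fixed. Define $\Lambda_j$ and $\psi_j$ from its own map $F$ and its own limit law, and let $\Gamma_j(u)=\mathbb E\,\psi_j(u,\xi)\psi_j(u,\xi)^\top$. Since $F$ is Lipschitz, $\Lambda_j$ and $\Gamma_j$ are bounded and continuous. For the input layer put $\Lambda_0=0$ and $\Gamma_0=1-1/\pi$. The *residual* of neuron $a$ is
$$r_a=\tilde v_a-\Lambda_j(\bar u_a)\tilde u_a .$$

**Lemma B.3.** $\operatorname{Cov}(r)\approx\Gamma$, where $\Gamma$ is block diagonal with blocks $\Gamma_j(\bar u_a)$.

*Proof.* The input coordinates are independent, so their block is exact.

*Same neuron.* Let $\Psi(\bar u,\tilde u)$ be continuous, with conditional mean zero given $\bar u$ in the limit law. If $\Psi$ has at most linear growth, Lemma B.2(a) gives
$$\frac1N\sum_a\big(\mathbb E\Psi(\bar u_a,\tilde u_a)\big)^2=\mathbb E\,\frac1N\sum_a\Psi(\bar u_a,\tilde u_a(g))\,\Psi(\bar u_a,\tilde u_a(g'))\to0 .$$
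If $\Psi$ has quadratic growth, truncation and the 2-Wasserstein convergence give $N^{-1}\sum_a|\mathbb E\Psi(\bar u_a,\tilde u_a)|\to0$. Now $r_a$ is the centered version of $\psi_j(\bar u_a,\tilde u_a)$. Applying these two facts to the entries of $\psi_j$ and of $\psi_j\psi_j^\top-\Gamma_j$ gives $\sum_a\|\operatorname{Cov}(r_a)-\Gamma_j(\bar u_a)\|=o_P(N)$.

*Different neurons.* Fix one scalar component of the residuals in a hidden layer. By the chain rule, its Jacobian in $g$ is a finite sum of constant multiples of words
$$U=D_0X_1D_1\cdots X_dD_d,\qquad d\ge1.$$
From left to right, the weight letters first climb through $(W^{j+1})^\top,\dots,(W^l)^\top$ and then descend through $W^l,\dots,W^1$. The climb may be empty. These words have two properties.

- **(P1)** The letter $D_0$ is an entry of $\nabla F(u_a)-\Lambda_j(\bar u_a)$. In the limit law it has conditional mean zero given $\bar u$.
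- **(P2)** The only adjacent weight letters that can be paired are the two at the top of a nonempty climb. The letter between them is a component of $\chi_\epsilon'(z)\tanh(\epsilon y)/\epsilon$, which has mean zero.

For the input layer, the Jacobian is a single diagonal letter.

By (2), each remaining block of $\operatorname{Cov}(r)$ is a finite linear combination of matrices $\int_0^1\mathbb EZ\,d\theta$, where
$$Z=U(g)\,U'(g_\theta)^\top=D_0X_1\cdots X_\ell D_\ell .$$
After transposing the block if necessary, $U$ belongs to a hidden layer.

Define a diagonal matrix $Z^\circ$ by summing over the pairings of $Z$ as in (3), but leaving the product of the letters on the face of $D_0$ as a matrix instead of evaluating that face. If the two layers differ, there is no pairing and $Z^\circ=0$. We claim that
$$\|\mathbb E(Z-Z^\circ)\|_F^2=o_P(N).\tag{4}$$
The left side equals $\mathbb E\operatorname{tr}((Z-Z^\circ)Y)$, where $Y$ is $(Z-Z^\circ)^\top$ evaluated at an independent copy of $(g,g_\theta)$. Apply (3) to each word of $ZY$. The pairings in which the letters of $Z$ are paired among themselves sum to the limit of $N^{-1}\operatorname{tr}(Z^\circ Y)$. It remains to show that every other pairing contributes zero.

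Given such a pairing, take the longest prefix of $X_1,\dots,X_\ell$ that is paired within itself, and the longest such suffix. They cannot together cover $Z$. Hence either the prefix lies inside $U$, or $U'$ belongs to a hidden layer and the suffix lies inside $U'^\top$. The two cases are symmetric, so consider the first.

If the prefix is nonempty, it contains a pair of adjacent letters. By (P2), the face between them has expectation zero.

If the prefix is empty, $D_0$ shares its face with no other letter of $Z$. The other letters on that face depend only on $\bar u$ and on the independent copy of the inputs. By (P1) and Lemma B.2(a), this face has expectation zero.

This proves (4). By bounded convergence in $\theta$, each block of $\operatorname{Cov}(r)$ is within $o_P(\sqrt N)$ in Frobenius norm of a diagonal matrix, which is zero when the layers differ. So the entries between different neurons form a negligible matrix. ∎

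#### B.2.3 Structure of the Reduced Hessian

Let $K(B)$ be the matrix of the form (1), with the true centered signals $\tilde\delta^p,\tilde x^{p-1}$ in place of the linearized ones. The subscripts 1 and 2 refer to the summands $\mathbb R^m$ and $\mathcal V$.

**Lemma B.4.** For bounded continuous $f$, the quantities
$$\tfrac1m\operatorname{tr}f(K),\qquad\tfrac1m\operatorname{tr}(Jf(K)),\qquad\tfrac1m\operatorname{tr}f(K_{11})$$
have deterministic limits, and $\hat K$ has the same limits. For $K(\bar A)$ they converge to the limits belonging to $B=\mathsf A$.

*Proof.* First fix $\epsilon$. Write the linear maps between layers as $\tilde u=\mathcal W\tilde v$ on hidden neurons, and let $\Lambda$ be block diagonal with blocks $\Lambda_j(\bar u_a)$. The matrix $\Lambda\mathcal W$ is nilpotent, because the forward pass followed by the backward pass has no cycle. So, exactly,
$$\tilde v=\mathcal Tr,\qquad\mathcal T=\sum_{i\ge0}(\Lambda\mathcal W)^i .$$
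Lemma B.3 gives $\operatorname{Cov}(v^\epsilon)\approx\mathcal T\Gamma\mathcal T^\top$.

The linearization of the smoothed network has covariance $\mathcal T\Gamma\mathcal T^\top$ as well, with independent Gaussian $\bar u_a$ in place of the true means. Formula (3) applies to both versions and gives the same value for each word. The blocks of $K$ are fixed linear combinations of blocks of the covariance, and all these matrices have bounded norm. The method of moments and Lemma B.1 prove the first claim for fixed $\epsilon$.

Now let $\epsilon\to0$. By Lemma B.2(c) and Cauchy–Schwarz, $N^{-1}\|\operatorname{Cov}(v)-\operatorname{Cov}(v^\epsilon)\|_1\to0$. In the linearized network, couple the $\bar u_a$ for different $\epsilon$ by scaling. The blocks of $\Lambda$ and $\Gamma$ are i.i.d. within each layer and converge pointwise. Hence these matrices are tight and change negligibly in the iterated limit, and so does $\mathcal T\Gamma\mathcal T^\top$.

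By Lemma B.1(b), the limits for fixed $\epsilon$ are Cauchy as $\epsilon\to0$, and their limit serves for both $K$ and $\hat K$. No mass escapes to infinity, because $\operatorname{tr}K=O(N)$.

Finally, $\|K(B)-K(B')\|_1\le O(N)\|B-B'\|$. For $f(\lambda)=(1+\lambda)^{-i}$, the three quantities are therefore uniformly Lipschitz in $B$. They converge uniformly on $\|B\|\le1$, which allows us to substitute $\bar A\to\mathsf A$. ∎

Let $d(\bar z)$ be the squared $L^2$ distance from $\sigma'(z)$ to the span of $1$, $z$ and $\sigma(z)$, where $z\sim\mathcal N(\bar z,1-\rho_p)$. It is positive because $\sigma'$ has a jump.

**Lemma B.5.** Let $B$ have rank $c-1$.

(a) The form (1) is at least $\sum_aD_ab_a^2$, where
$$D_a=\gamma\rho_p\|B\|\,d(\bar z_a)\,(1-\beta_p+\beta_pY_a^2)$$
and the $Y_a$ are i.i.d. standard Gaussians, independent of the $\bar z_a$.

(b) $\nu$ has no atom at 0.

(c) If $p=L$, then $\nu_1$ has no atoms.

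*Proof.* (a) Let $\psi_a^x$ and $\psi_a^\delta$ be the two components of the noise at neuron $a$ of layer $p$. Write $\xi_a=(\xi^z,\xi^y)$, and let $\tilde\sigma'$ be the centered version of $\sigma'(\bar z_a+\xi^z)$. By Gaussian integration by parts, $\psi_a^\delta$ equals $\tilde\sigma'\xi^y$ plus $\bar y_a$ times the part of $\tilde\sigma'$ orthogonal to $\xi^z$. The part of $\psi_a^\delta$ orthogonal to $\psi_a^x$ therefore has covariance
$$d(\bar z_a)\,\bar y_a\bar y_a^\top+\operatorname{Var}(\tilde\sigma')(1-\beta_p)I\ \succeq\ d(\bar z_a)\big(\bar y_a\bar y_a^\top+(1-\beta_p)I\big).$$
This part is uncorrelated with all other noise terms, and it enters (1) only through $\hat\delta_a^p$. Keep only these contributions. The bound follows with $Y_a=e^\top\bar y_a/\sqrt{\beta_p}$, where $e$ is a unit top eigenvector of $B$.

(b) Write $\mathcal K(b,V)$ for the form (1). The forward noise of layer $p-1$ has positive variance at each neuron. So $\mathcal K(0,V)\ge\sum_aD_a'\|Ve_a\|^2$, with i.i.d. positive $D_a'$.

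Fix $\eta>0$. By this bound, part (a) and tightness, there is a constant $C$ such that, after discarding at most $\eta N$ dimensions of $b$ and of $V$, with probability at least $1/2$,
$$\|b\|^2\le C\mathcal K(b,V),\qquad\|V\|^2\le C\mathcal K(0,V),\qquad\mathcal K(b,0)\le C\|b\|^2 .$$
Since $\mathcal K(0,V)\le2\mathcal K(b,V)+2\mathcal K(b,0)$, the form is bounded below by a positive constant on the remaining unit vectors. The min–max principle gives $\nu(\{0\})\le2\eta$.

(c) If $p=L$, then $\hat\delta_a^p$ is $\bar y_a$ times a scalar that does not depend on any $\bar y$. So $\|\bar y_a\|$ only rescales row and column $a$ of $\hat K$. Let $\zeta=\lambda+i\eta$ with $\lambda>0$. The Schur complement formula gives
$$R_a:=\big[(\hat K-\zeta)^{-1}\big]_{aa}=\big(\|\bar y_a\|^2\Theta-\zeta\big)^{-1},$$
where $\Theta$ is independent of $\|\bar y_a\|$.

The event $|R_a|\ge\eta^{-1/2}$ forces $\|\bar y_a\|^2\operatorname{Re}\Theta$ to lie within $\sqrt\eta$ of $\lambda$. It has probability $O_\lambda(\sqrt\eta)$, because $\log\|\bar y_a\|^2$ has a bounded density. Since $|R_a|\le1/\eta$ always,
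$$\nu_1(\{\lambda\})\le\lim_N\frac1m\sum_a\mathbf E[\eta\operatorname{Im}R_a]=O_\lambda(\sqrt\eta).$$
Let $\eta\to0$. The point $\lambda=0$ is covered by (b), since $\nu_1\le\nu$. ∎

#### B.2.4 Projecting the Hessian onto $O(N)$ Dimensions

Let $O:\mathbf 1^\perp\to\mathbb R^m$ be the isometric polar factor of $\bar G^\top$ restricted to $\mathbf 1^\perp$. Define
$$\iota(b,V)=b\hat\mu^\top+OV(I-\hat\mu\hat\mu^\top).$$
This is a partial isometry with range $\mathcal S$ and a kernel of dimension $c-1$. It satisfies $\Pi_\mu\iota=\iota J$.

**Lemma B.6.** With $K=K(\bar A)$, we have $H\approx\iota K\iota^\top$ and $H^\otimes\approx\iota(K_{11}\oplus K_{22})\iota^\top$.

*Proof.* Let $\mathcal G$ map $\Delta$ to the function $g\mapsto G\Delta x$ in $L^2(\mathbb R^c)$. Then $\|\mathcal G\|_F^2=O(N)$. Let $\mathcal G_{\rm fin}$ be the same operator at the final weights, and let $\mathcal A$ be multiplication by $A(g)$. Then $H=\mathcal G_{\rm fin}^*\mathcal A\,\mathcal G_{\rm fin}$.

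*Training.* The forward signals change by $o_P(\sqrt N)$. The limit law of $z_a$ has no atom at zero, so only $o_P(N)$ gates change. By Lemma B.2(a), these neurons carry $o_P(N)$ of $\|y^j\|_F^2$. Downward induction shows that $G$ changes by $o_P(1)$. Hence $\|\mathcal G_{\rm fin}-\mathcal G\|_F^2=o_P(N)$.

*Means and fluctuations.* Split $\mathcal G=\mathcal G_0+\mathcal G_1+\mathcal G_2$, where
$$\mathcal G_0\Delta=\bar G\Delta\mu,\qquad\mathcal G_1\Delta=\tilde G\Delta\mu+\bar G\Delta\tilde x,\qquad\mathcal G_2\Delta=\tilde G\Delta\tilde x .$$
The operator $\mathcal G_0$ has rank at most $c$. For independent $g,g'$,
$$\sum_is_i(\mathcal G_2)^4=\mathbb E\Big[\|\tilde G(g)\tilde G(g')^\top\|_F^2\,\langle\tilde x(g),\tilde x(g')\rangle^2\Big].$$
The first factor is bounded and tends to zero by Lemma B.2(d). Gaussian concentration for the Lipschitz map $x$ gives $\mathbb E\langle\tilde x(g),\tilde x(g')\rangle^4=O(\mathbb E\|\tilde x\|^4)=O(N^2)$. By Cauchy–Schwarz the sum is $o_P(N)$. Thus $H\approx\mathcal G_1^*\mathcal A\,\mathcal G_1$.

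*Replacing $A$ by $\bar A$.* Let $C=I_c-\mathbf 1\mathbf 1^\top/c$ and
$$T\Delta=\Big(\frac{\Delta\mu}{\sqrt{n\rho_p}},\ \frac{C\bar G\Delta}{\sqrt{\beta_{p-1}}}\Big).$$
Since $A=CAC$, we have $\mathcal G_1^*\mathcal A\,\mathcal G_1=T^\top(K+K')T$. The blocks of $K'$ are fixed linear combinations of submatrices of the matrices $\mathbb E[(A_{ij}-\bar A_{ij})\tilde v\tilde v^\top]$.

Suppose first that $v$ is $\ell$-Lipschitz. For symmetric $M$ with $\|M\|_F=1$, two applications of the Poincaré inequality give
$$\operatorname{Var}(\tilde v^\top M\tilde v)\le4\ell^2\,\mathbb E\|M\tilde v\|^2\le4\ell^4 .$$
Hence $\|\mathbb E[(A_{ij}-\bar A_{ij})\tilde v\tilde v^\top]\|_F\le2\ell^2$. This applies to $v^\epsilon$. By Lemma B.2(c), passing from $v^\epsilon$ to $v$ costs $o_\epsilon(1)N$ in trace norm. So $K'$ is negligible.

By Lemma B.2(d), $T-\iota^\top$ is the sum of an operator of norm $o_P(1)$ and one of rank $c-1$. This proves the first claim.

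For $H^\otimes$, repeat the argument with $x$ evaluated at an input independent of the one used for $G$ and $A$. The diagonal blocks of $K$ are unchanged, and the off-diagonal blocks vanish. ∎

#### B.2.5 Proof of Theorem 4.3

Lemma B.4 gives the measures $\nu$ and $\nu_1$. Lemma B.5 gives $\lambda_t>0$ and the statement on atoms. By Lemmas B.1, B.4 and B.6, for $f$ continuous on $[0,\infty]$ and vanishing near 0,
$$\frac{\operatorname{tr}f(H)}m\to\int f\,d\nu,\qquad\frac{\operatorname{tr}(\Pi_\mu f(H))}m\to\int f\,d\nu_1,\qquad\frac{\operatorname{tr}((I-\Pi_{\mathcal S})f(H))}m\to0.\tag{5}$$
Passing to subsequences, we may assume that these limits hold almost surely for all such $f$.

Fix $0<\eta<\lambda_t$. By (5), at most $k+o(m)$ eigenvalues exceed $\lambda_t+\eta$, and at least $k-o(m)$ exceed $\lambda_t-\eta$. Up to $o(m)$ dimensions, $P_k$ therefore lies between the spectral projectors at these two thresholds. Take traces against $\Pi_\mu$, use (5), and let $\eta\to0$. ∎

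#### B.2.6 Proof of Theorem 4.1

*Part 1.* For $t<t_*$, take traces against $I-\Pi_{\mathcal S}$ in the preceding argument. One more eigenvector changes this trace by at most 1, so the case $t=t_*$ follows. Since $\Pi_{\mathcal S}-\Pi_\mu$ has rank at most $(c-1)n$, we also obtain
$$t-(c-1)\gamma-o_P(1)\le\omega_N(t)\le\min(t,1).\tag{6}$$
In particular, $\omega_N(t_*)\to1$.

*Part 2.* Apply Theorem 3.1 with the whole input in the third factor. Let $\Delta_1,\dots,\Delta_k$ be the top eigenvectors and let $e=\mathbf 1/\sqrt m$. Put
$$M=\sum_i\Delta_i^\top\Delta_i,\qquad M_0=\sum_i\Delta_i^\top ee^\top\Delta_i .$$
Then
$$\mathrm{Ov}_k=\frac{\operatorname{tr}(M_0M_0')}k+\frac{\operatorname{tr}\big((M-M_0)(M'-M_0')\big)}{k(m-1)}+o_P(1).\tag{7}$$
We have $\|M_0\|\le1$. By part 1 and Lemma B.2(d),
$$\operatorname{tr}M_0\le2\|(ee^\top\otimes I)\Pi_{\mathcal S}\|_F^2+o_P(N)=2+2(n-1)\|O^\top e\|^2+o_P(N)=o_P(N).$$
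So the first term of (7) tends to zero.

Decompose $\Delta_i=b_i\hat\mu^\top+V_i+E_i$ along $\Pi_\mu$, $\Pi_{\mathcal S}-\Pi_\mu$ and $I-\Pi_{\mathcal S}$. Then
$$\sum_i\|b_i\|^2=m\,\omega_N(t),\qquad\sum_iV_i^\top V_i\preceq(c-1)I,\qquad\sum_i\|E_i\|_F^2=o_P(N).$$
The middle bound holds because the compression of $P_k$ by $\Pi_{\mathcal S}-\Pi_\mu$ is at most $OO^\top\otimes I$, whose partial trace is $(c-1)I$.

Stacking the $\Delta_i$ into one tall matrix now shows that $\|M/m-\omega_N(t)\hat\mu\hat\mu^\top\|\to0$. Also $\|M/m\|_1\le t$. Hence the second term of (7) equals $\omega_N(t)\omega_N'(t)\langle\hat\mu,\hat\mu'\rangle^2/t+o_P(1)$. Lemma B.2(d) finishes this part.

*Part 3.* By the Poincaré inequality, $\|\operatorname{Cov}(x)\|\le C_p+o_P(1)$, where
$$C_p=2^p\prod_{j=1}^{p-1}\Big(1+\sqrt{n_j/n_{j-1}}\Big)^2 .$$
Therefore $\|K_{22}\|\le\Xi+o_P(1)$, with $\Xi=C_p\beta_{p-1}\|\mathsf A\|$.

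Fix $\eta>0$. By Lemma B.6, with probability tending to one we can remove at most $\eta m$ dimensions from $I-\Pi_\mu$ and obtain a projector $\Pi'$ with $\|\Pi'H\Pi'\|\le\Xi+\eta$. A unit eigenvector $h$ with eigenvalue $\lambda$ satisfies $H\succeq\lambda hh^\top$, so $\lambda\|\Pi'h\|^2\le\Xi+\eta$. By interlacing, the $i$-th eigenvalue of $H$ is at least $s_i(\Pi_\mu H\Pi_\mu)$. For $t\le1$ this gives
$$\frac km-\omega_N(t)\le\eta+\frac1m\sum_{i\le m}\min\Big\{1,\frac{\Xi+\eta}{s_i(\Pi_\mu H\Pi_\mu)}\Big\}.$$
By Lemmas B.6 and B.4, the compression of $H$ to the range of $\Pi_\mu$ has the limiting spectrum of $\hat K_{11}$. By Lemma B.5(a), $\hat K_{11}\succeq\operatorname{diag}(D_a)$. Let $\eta\to0$, and use $1-\beta_p+\beta_pY^2\ge\min(1,Y^2)$. We get
$$t-\omega_N(t)\le\varepsilon(\beta_{p-1}/\gamma)+o_P(1),\qquad\varepsilon(u):=\mathbf E\min\Big\{1,\frac{C_p\,u}{\rho_p\,d(\bar z)\min(1,Y^2)}\Big\}.$$
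Dominated convergence gives $\varepsilon(0^+)=0$.

Let $\varepsilon_*$ be the minimum on the right side of the statement. By the last bound, monotonicity of $\omega_N$ and (6), for all $t\le t_*$,
$$\min(t,1)-\varepsilon_*-o_P(1)\le\omega_N(t)\le\min(t,1).$$
Substituting this into part 2 proves both inequalities.

Finally, $\cos\theta_{j+1}-\cos\theta_j=(\sin\theta_j-\theta_j\cos\theta_j)/\pi$. So $\theta_j$ decreases to 0 and $\theta_{j+1}=\theta_j-\theta_j^2/(3\pi)+O(\theta_j^3)$. Hence $\theta_j\sim3\pi/j$, and $\beta_{p-1}=\prod_{j=p}^L(1-\theta_j/\pi)\to0$. ∎

#### B.2.7 Proof of Theorem 5.1

*Part 1.* Write $W=W^1$. Scale $B$ so that its nonzero eigenvalue is $1/(\beta_0(1-\rho_1))$, and let $e$ be its unit eigenvector. Put $h_a=\bar z_a/\sqrt{1-\rho_1}$ and $Y_a=e^\top\bar y_a$, and define $U_a,D_a$ from them as in the statement.

The gate $\sigma'$ has variance $2\Phi(h_a)(1-\Phi(h_a))$, of which its linear part accounts for $2\varphi(h_a)^2$. With $\Sigma=\operatorname{diag}(\operatorname{sign}(Y_a)\sqrt{U_a})$ and $V$ identified with a vector in $\mathbb R^n$, the form (1) becomes
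$$\|W^\top\Sigma b+V\|^2+\sum_aD_ab_a^2 .$$
Let $W_a$ be the $a$-th row of $W$, written as a column, and put
$$Z=\Big(1+\frac1w\Big)I+\sum_a\frac{U_a}{w+D_a}W_aW_a^\top .$$
Let $Z_{-a}$ be this matrix with the $a$-th term omitted. The Schur complement and Woodbury formulas give
$$\big[(\hat K+w)^{-1}\big]_{22}=\frac Iw-\frac{Z^{-1}}{w^2},\qquad\big[(\hat K+w)^{-1}\big]_{aa}=\frac1{w+D_a+U_aW_a^\top Z_{-a}^{-1}W_a}.$$
The Marchenko–Pastur theorem (Silverstein and Bai, 1995) states the following. For i.i.d. $T_a\ge0$ independent of $W$, and $\lambda>0$, the quantity $\frac1n\operatorname{tr}(\lambda I+\sum_aT_aW_aW_a^\top)^{-1}$ tends to a positive solution of
$$\frac1s=\lambda+\frac1\gamma\,\mathbf E\frac T{1+sT}.$$
The solution is unique, because $s$ times the right side is increasing in $s$. Thus $\frac1n\operatorname{tr}Z^{-1}\to s$. By concentration of Gaussian quadratic forms, $W_a^\top Z_{-a}^{-1}W_a\to s$ as well. Taking traces proves both formulas.

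*Part 2.* Fix $B$ of rank $c-1$, and suppose that $\omega(t)=t$. Let $\hat P$ be the top-$k$ projector of $\hat K$. The argument of B.2.5 gives $\operatorname{tr}(J\hat P)/m\to t$, so $(I-J)\hat P\approx0$. Since $\hat P$ commutes with the tight matrix $\hat K$,
$$(I-J)\hat KJ\hat P\approx(I-J)\hat K\hat P=(I-J)\hat P\hat K\approx0 .$$
Let $e$ be a top eigenvector of $B$. The component of $\hat K_{21}$ along $e$ is a nonzero multiple of $W^\top\operatorname{diag}(\varphi(h_a)\,e^\top\bar y_a)$. For $\gamma>1$, the least singular value of $W$ tends to $1-\gamma^{-1/2}>0$. The diagonal entries are i.i.d. and nonzero, so this matrix has a tight left inverse.

Hence $J\hat P\approx0$, and so $\hat P\approx0$. This is impossible for a projector of rank $\lfloor tm\rfloor$. Thus $\omega(t)<t$, and the limiting overlap is less than $t$.

For $H^\otimes$, Lemma B.6 gives the reduced matrix $K_{11}\oplus K_{22}$, where $\|K_{22}\|\le2\beta_0\|\mathsf A\|+o_P(1)$. By Lemma B.5(a) with $\beta_1=1$, the limiting spectrum of $K_{11}$ gives mass at least
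$$t_0=\Pr\big(\gamma\rho_1\,d(\bar z)\,Y^2>2\beta_0\big)>0$$
to the values above $2\beta_0\|\mathsf A\|$. For $t<t_0$, the argument of B.2.5 then gives $\operatorname{tr}(P_k(I-\Pi_\mu))=o_P(m)$. So $\omega_N(t)\to t$, and the proof of Theorem 4.1(2) shows that the overlap tends to $t$. ∎
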